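\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{lmodern,amsmath,amssymb,mathtools,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hf}{D^{\mu,\nu}}
\newcommand{\RL}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{Step #1.}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[Stability on an arbitrary closed set of types]{Hilfer fractional systems that are Mittag-Leffler stable on an arbitrary closed set of types}
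\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The type $\nu\in[0,1]$ of the Hilfer derivative joins the Riemann-Liouville derivative to the Caputo derivative. This paper shows that stability does not interpolate between them. For every order $\mu\in(0,1)$ and every closed set $F\subset[0,1]$, a globally Lipschitz autonomous vector field on $\R^8$ is constructed with two properties. For $\nu\in F$, one explicit Lyapunov function, homogeneous of degree one, proves global generalized Mittag-Leffler stability. For $\nu\notin F$, arbitrarily small initial data give exponentially growing solutions. The field can be taken smooth if these data are not required to be small. It follows that the sets of types for which a fixed Lyapunov function of this kind works with a fixed rate are exactly the closed sets. Both instantaneous and non-instantaneous impulses are treated. The choice $F=\{0,1\}$ gives a system that is stable for the two classical derivatives and unstable for every type in between.
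\end{abstract}
\maketitle

\section{Introduction}
A process with memory is often interrupted from outside, by a dose of a drug, an impact or the reset of a controller. The interruption is modelled as an instantaneous impulse if its duration is negligible, and otherwise as a non-instantaneous impulse in the sense of Hern\'andez and O'Regan \cite{HO}. When the memory is described by a fractional derivative, one has to choose both its order and its kind. The derivative of Hilfer \cite{Hilfer} turns the second choice into a parameter, the type $\nu\in[0,1]$. The value $\nu=0$ gives the Riemann-Liouville derivative and $\nu=1$ gives the Caputo derivative. Since the type of a real process is seldom known exactly, one would like stability for some types to say something about the others.

For linear autonomous systems it does. The sector condition of Matignon \cite{Matignon}, which Rezazadeh \textit{et al}.\ \cite{RAR} carried over to the Hilfer derivative, does not involve $\nu$. For nonlinear systems the usual tool is the Lyapunov method of Li \textit{et al}.\ \cite{LCP}. Its Caputo version was developed further by Cong \textit{et al}.\ \cite{CTT} and has recently been revisited by Shi and Zhou \cite{SZ}. Wang \textit{et al}.\ \cite{WQDG} adapted the method to Hilfer systems, and Agarwal \textit{et al}.\ \cite{AHO} to impulsive Caputo systems. Its hypotheses are usually checked by an inequality for convex functions; see Chen \textit{et al}.\ \cite{CDSZ} and Tuan and Trinh \cite{TT} for the Caputo derivative, and Agarwal \textit{et al}.\ \cite{AHO2} for the Riemann-Liouville derivative. This leads to a pointwise condition on the vector field, in which the type again plays no part.

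The work closest to the present one is that of Raghavan, Sukavanam and Zhai \cite{RSZ}. They consider impulsive Hilfer systems whose lower limit changes at each impulse. From a Lyapunov inequality along the solutions of type $\nu$, they derive a bound for these solutions by a product of Mittag-Leffler functions. They close with the observation that their results pass from the Riemann-Liouville case to the Caputo case as $\nu$ varies. Their hypothesis, however, has to be checked anew for each $\nu$. It is natural to ask whether the result can be improved to an interpolation theorem. If one function satisfies the Lyapunov inequality for $\nu=0$ and for $\nu=1$, or even for all types outside a short interval, is the system stable for the remaining types?

The present work shows that no such improvement is possible. Given $\mu\in(0,1)$ and a closed set $F\subset[0,1]$, Theorem \ref{thm:main} provides a globally Lipschitz autonomous system in $\R^8$ that satisfies the Lyapunov inequality for all $\nu\in F$, with the same function and the same rate, and has exponentially growing solutions for all $\nu\notin F$. The function is homogeneous of degree one and continuously differentiable away from the origin. Conversely, the set of types for which such a function works with a given rate is always closed. Hence, for globally Lipschitz autonomous systems of unrestricted dimension, a common Lyapunov inequality on a set of types yields stability on the closure of that set and for no other type. We know of no earlier example of a system that is stable for both classical derivatives and unstable for an intermediate type.

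The system is a cascade. Its last part is stable under every input that keeps to one of four given lines, but a suitable succession of pulses along all four makes it grow. Its first part emits these pulses when its state passes certain points. A solution of a chosen type passes all the points, whereas a solution of a type in $F$ passes at most one, whatever its initial value. Three known ideas are used along the way: the extremum principle for fractional derivatives (see Luchko \cite{Luchko}), the chain rule with an integral remainder (see \cite{TT,VZ}), and the dimension count behind generic embedding and identifiability theorems (see Sauer \textit{et al}.\ \cite{SYC} and Sontag \cite{Sontag}).

The paper is arranged as follows. Section 2 collects notation and basic estimates. The two parts of the cascade are built in Section 3. Section 4 discusses Lyapunov functions and proves the lemma that replaces convexity. The main theorem is proved in Section 5, and Section 6 applies it to the two kinds of impulses.

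\section{Essential notions}
The order $\mu\in(0,1)$ is fixed throughout, and $\lambda=\mu+\nu-\mu\nu\in[\mu,1]$. The norm $\|\cdot\|$ is Euclidean and $*$ denotes convolution on $(0,\infty)$. With $D=d/dt$ and $I^0$ the identity, the fractional integral, the Hilfer derivative and the Riemann-Liouville derivative are
\[
I^\alpha f=\frac{t^{\alpha-1}}{\Gamma(\alpha)}*f,\qquad \Hf=I^{\lambda-\mu}DI^{1-\lambda},\qquad \RL=DI^{1-\mu}.
\]
Consider the problem
\begin{equation}\label{eq:ivp}
\Hf x(t)=g(x(t)),\quad t>0,\qquad \lim_{t\to0+}t^{1-\lambda}x(t)=x_0,
\end{equation}
where $g:\R^n\to\R^n$ is always globally Lipschitz with $g(0)=0$. The \emph{solution of type $\nu$ with datum $x_0$} is the function $x$ with $t^{1-\lambda}x\in C[0,\infty)$ that satisfies
\[
x=x_0t^{\lambda-1}+I^\mu g(x);
\]
compare \cite{FKT}. It exists and is unique by successive approximation. The same holds when a bounded input $f(t)$ is added to $g$.

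Three standard facts will be used. The first is the Gronwall inequality \cite[Lemma 7.1.1]{Henry}: for nonnegative $a,b\in L^1(0,T)$,
\begin{equation}\label{eq:gronwall}
a\le b+LI^\mu a\quad\Longrightarrow\quad a\le b+C(\mu,L,T)I^\mu b .
\end{equation}
The second is variation of constants. For a matrix $A$ and a locally integrable $f$, the equation $x=x_0t^{\lambda-1}+I^\mu(Ax+f)$ is equivalent to
\begin{equation}\label{eq:voc}
x=\Gamma(\lambda)t^{\lambda-1}E_{\mu,\lambda}(At^\mu)x_0+\big(t^{\mu-1}E_{\mu,\mu}(At^\mu)\big)*f,
\end{equation}
where $E_{\mu,\lambda}(z)=\sum_{j\ge0}z^j/\Gamma(j\mu+\lambda)$. The third is the Marchaud formula \cite[Sec.\ 13]{SKM}. If $f$ is locally Lipschitz on $(0,\infty)$ and integrable near $0$, then $\RL f$ is continuous on $(0,\infty)$ and
\begin{equation}\label{eq:marchaud}
\RL f(t)=\frac{f(t)}{\Gamma(1-\mu)t^\mu}+c_\mu\int_0^t\frac{f(t)-f(s)}{(t-s)^{1+\mu}}\,ds,\qquad c_\mu=\frac{\mu}{\Gamma(1-\mu)} .
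\end{equation}

For $\gamma>0$ put
\[
M_{\nu,\gamma}(t)=\Gamma(\lambda)t^{\lambda-1}E_{\mu,\lambda}(-\gamma t^\mu),\qquad M_\nu=M_{\nu,1},\qquad k(t)=t^{\mu-1}E_{\mu,\mu}(-t^\mu).
\]
Further, let $\omega_\nu(t)=\RL t^{\lambda-1}=\Gamma(\lambda)t^{\lambda-\mu-1}/\Gamma(\lambda-\mu)$. Then $\omega_\nu\ge0$, $\omega_0=0$ and
\begin{equation}\label{eq:DM}
\RL M_\nu=-M_\nu+\omega_\nu .
\end{equation}
The function $r\mapsto E_{\mu,\lambda}(-r)$ is completely monotone because $\lambda\ge\mu$ \cite{Schneider}. Therefore $M_{\nu,\gamma}$ and $k$ are positive and strictly decreasing, with $M_{\nu,\gamma}<t^{\lambda-1}$ and $k<t^{\mu-1}/\Gamma(\mu)$. They are real analytic on $(0,\infty)$, and $\int_0^\infty k=1$.

\begin{lemma}\label{lem:M}
There are constants $C_0,N\ge1$, depending only on $\mu$, such that the following statements hold for all $\nu\in[0,1]$.
\begin{enumerate}[\rm(1)]
\item $t^{\beta(\nu)}M_\nu(t)$ has a finite positive limit as $t\to\infty$, where $\beta(0)=1+\mu$ and $\beta(\nu)=1+\mu-\lambda$ for $\nu>0$. The function $\beta$ is injective.
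\item $(k*M_\nu)(t)\le C_0\min(1,t^\mu)M_\nu(t)$.
\item $0<-tM_\nu'(t)\le NM_\nu(t)$. In particular, $t^NM_\nu$ and $t^Nk$ are nondecreasing.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement (1) follows from the expansion \cite[Theorem 1.4]{Podlubny}
\[
E_{\mu,\lambda}(-r)=\frac{r^{-1}}{\Gamma(\lambda-\mu)}-\frac{r^{-2}}{\Gamma(\lambda-2\mu)}+O(r^{-3}),\qquad r\to\infty .
\]
Thus $k=M_0/\Gamma(\mu)$ is comparable to $t^{\mu-1}(1+t)^{-2\mu}$, and
\[
(k*k)(t)\le2k(t/2)\int_0^{t/2}k\le C_0\min(1,t^\mu)k(t).
\]
Since $M_\nu=\Gamma(\lambda)I^{\lambda-\mu}k$ and $\min(1,t^\mu)$ is nondecreasing, this gives (2). A comparison of power series gives $-tM_\nu'=(1-\lambda)M_\nu+\mu\,k*M_\nu$, so (3) holds with $N=1+C_0$.
\end{proof}

The next lemma shows that the Hilfer derivatives needed later exist.

\begin{lemma}\label{lem:reg}
Every solution $x$ of \eqref{eq:ivp} is locally Lipschitz on $(0,\infty)$. If $U:\R^n\to\R$ is Lipschitz and positively homogeneous of degree one, then $\Hf U(x)$ exists, is continuous on $(0,\infty)$ and integrable near $0$, and
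\begin{equation}\label{eq:HU}
\Hf U(x)=\RL U(x)-U(x_0)\omega_\nu,\qquad U(x)=U(x_0)t^{\lambda-1}+I^\mu\Hf U(x).
\end{equation}
\end{lemma}
\begin{proof}
Let $1\le\rho\le2$. The function $x_\rho(t)=\rho^{1-\lambda}x(\rho t)$ is the solution with datum $x_0$ for the field $g_\rho(\xi)=\rho^{1+\mu-\lambda}g(\rho^{\lambda-1}\xi)$. We have $\Lip g_\rho\le2\Lip g$ and $\|g_\rho(\xi)-g(\xi)\|\le C(\rho-1)\|\xi\|$. On a bounded interval, \eqref{eq:gronwall} gives $\|x_\rho-x\|\le C(\rho-1)t^{\lambda+\mu-1}$. For $X=t^{1-\lambda}x$ this reads
\[
\|X(\rho t)-X(t)\|\le C(\rho-1)t^\mu ,
\]
so $X$ and $x$ are locally Lipschitz on $(0,\infty)$.

The function $w=I^{1-\lambda}U(x)$ obeys the same estimate as $X$. Indeed, $w=U(X)$ if $\lambda=1$, and otherwise
\[
w(t)=\frac1{\Gamma(1-\lambda)}\int_0^1(1-\sigma)^{-\lambda}\sigma^{\lambda-1}U(X(\sigma t))\,d\sigma .
\]
Hence $w$ is absolutely continuous, $|w'|\le Ct^{\mu-1}$ and $w(0)=\Gamma(\lambda)U(x_0)$. The identity $I^\alpha w'=DI^\alpha(w-w(0))$, with $\alpha=\lambda-\mu$ and $\alpha=\lambda$, gives \eqref{eq:HU}. Continuity follows from \eqref{eq:marchaud}.
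\end{proof}
Taking $U$ linear shows that a solution satisfies \eqref{eq:ivp} at every $t>0$.

\section{Construction of two auxiliary systems}
\subsection{A system that tolerates inputs along one line}
Write the points of $\R^4=\mathbb C\times\R\times\R$ as $z=(u,w,r)$, and define
\[
Bz=\big((1+\ii)^\mu u,\,w,\,-r\big),\qquad Pz=Bz+z,\qquad d=\Re(1+\ii)^\mu-1 .
\]
Then $\|P\|\le3$ and the last coordinate of $Pz$ is zero. Also $0<d<1$; the lower bound holds because $2^{\mu/2}\cos(\pi\mu/4)$ is strictly log-concave in $\mu$ and equals $1$ at $\mu=0$ and $\mu=1$. For $0<\varepsilon\le1/8$ let
\[
\Sigma=\{z:|u|=w,\ r=0\},\qquad \Sigma_\varepsilon=\{z:\dist(z,\Sigma)<\varepsilon\|z\|\}.
\]

\begin{condition}\label{cond:h}
The map $h:\R^4\to\R^4$ is globally Lipschitz and $h(z)=\chi(z)Pz$. Here $0\le\chi\le1$, $\chi=0$ outside $\Sigma_\varepsilon$, and $\chi=1$ on $\Omega=\Sigma_{\varepsilon/2}\cap\{\|z\|>1\}$.
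\end{condition}

For each $\varepsilon$, two such maps will be used. A cutoff $\chi$ that is smooth on the unit sphere and constant on rays gives a positively homogeneous map $h_0$. Multiplying $h_0$ by a smooth radial cutoff gives a map $h_1$ that is $C^\infty$ and vanishes near the origin. Consider the system
\begin{equation}\label{eq:amp}
\Hf z=-z+h(z)+f(t)
\end{equation}
with datum $z_0$ and a bounded continuous input $f$. In terms of the standard basis of $\R^4$, let $b_l=\mathbf e_l+\mathbf e_4$ for $l=1,2,3$ and $b_4=\mathbf e_4$. These vectors form a basis, and each has last coordinate $1$.

\begin{lemma}\label{lem:tolerate}
For every $\eta>0$ there is $\varepsilon_0>0$ with the following property. Let Condition \ref{cond:h} hold with $\varepsilon\le\varepsilon_0$, and let $f$ take its values in one of the lines $\R b_l$. If $z$ is a solution of \eqref{eq:amp} of any type $\nu$ and is locally Lipschitz on $(0,\infty)$, then
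\[
k*\|h(z)\|\le\eta\|z_0\|M_\nu\quad\text{on }(0,\infty).
\]
\end{lemma}
\begin{proof}
Put $\eta'=\min(\eta/3,d/30)$ and $\varepsilon_0=d\eta'/200$. Call a time $t$ \emph{active} if $h(z(t))\ne0$. We may assume that active times exist.

\step{1} Removal of the input. The projection $\pi z=z-rb_l$ has norm at most $3$, annihilates $f$ and fixes $h(z)$. By \eqref{eq:voc}, the function $\xi=\pi z$ satisfies
\begin{equation}\label{eq:xi}
\xi=\xi_0M_\nu+k*h(z),\qquad\xi_0=\pi z_0 .
\end{equation}
At an active time $|r|\le\varepsilon\|z\|$, so $\|\xi-z\|\le2\varepsilon\|z\|$ and $\|z\|\le\frac43\|\xi\|$. Consequently, at active times,
\begin{equation}\label{eq:active}
\|\xi-z\|\le3\varepsilon\|\xi\|,\qquad\dist(\xi,\Sigma)\le4\varepsilon\|\xi\|,\qquad\|h(z)\|\le4\|\xi\| .
\end{equation}
If $\xi_0=0$, the last inequality and \eqref{eq:gronwall} give $\xi=0$, and then no time is active. Hence $\xi_0\neq0$. The function $A=\xi/(\|\xi_0\|M_\nu)$ is continuous on $[0,\infty)$, and $A(0)=\xi_0/\|\xi_0\|$.

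\step{2} A supporting functional. By \eqref{eq:xi}, $A$ is constant up to the infimum of the active times. Continuity and \eqref{eq:active} then give $\dist(A(0),\Sigma)\le4\varepsilon$. So there is a unit vector $z_\theta=2^{-1/2}(e^{\ii\theta},1,0)$ with $\|A(0)-z_\theta\|\le8\varepsilon$. The linear functional $\ell(z)=\Re(e^{-\ii\theta}u)-w$ satisfies
\[
\|\ell\|=\sqrt2,\qquad\ell\le0\ \text{on }\Sigma,\qquad\ell(z_\theta)=0,\qquad\ell(Pz_\theta)=d/\sqrt2 .
\]

\step{3} First contact. Let $Q=k*\|h(z)\|$. This function is locally Lipschitz on $(0,\infty)$, as one sees by splitting $\|h(z)\|$ into a part supported near $0$ and a part vanishing near $0$. It satisfies $\RL Q=-Q+\|h(z)\|$, and $Q/M_\nu\to0$ as $t\to0$ by Lemma \ref{lem:M}(2). It suffices to prove that $Q<\eta'\|\xi_0\|M_\nu$ everywhere. Suppose that equality occurs for the first time at $t_*>0$. By \eqref{eq:marchaud} and \eqref{eq:DM},
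\[
0<\RL\big(Q-\eta'\|\xi_0\|M_\nu\big)(t_*)=\|h(z(t_*))\|-\eta'\|\xi_0\|\omega_\nu(t_*).
\]
Thus $t_*$ is active.

On $(0,t_*]$ we have $\|A-A(0)\|\le\eta'$, and so $\|A\|\le2$. At an active time in this interval, the vector $\tilde z=z/(\|\xi_0\|M_\nu)$ therefore satisfies
\[
\|\tilde z-z_\theta\|\le6\varepsilon+\eta'+8\varepsilon\le2\eta'\le d/15 .
\]
It follows that $\ell(P\tilde z)\ge d/\sqrt2-\sqrt2\,d/5\ge2d/5$ and $\|P\tilde z\|\le16/5$. Hence $\ell(h(z))\ge\frac d8\|h(z)\|$ on all of $(0,t_*]$. Now apply $\ell$ to \eqref{eq:xi} at $t_*$. Since $t_*$ is active, $\dist(A(t_*),\Sigma)\le8\varepsilon$, and we obtain
\[
\frac{d\eta'}8\le\ell(A(t_*))-\ell(A(0))\le16\sqrt2\,\varepsilon\le\frac{23}{200}\,d\eta' .
\]
This contradiction proves the lemma.
\end{proof}

Inputs that use all four lines behave differently, however small $\varepsilon$ is.

\begin{lemma}\label{lem:grow}
Let Condition \ref{cond:h} hold. There are numbers $0<\delta<\tau_1<\dots<\tau_J$, with $J\ge2$, and vectors $a_1,\dots,a_J$, each lying on one of the lines $\R b_l$, with the following property. Let $f=\sum_jf_j(t)a_j$, where $f_j\ge0$ is continuous and
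\begin{equation}\label{eq:pulses}
\operatorname{supp}f_j\subset[\tau_j-\delta,\tau_j+\delta],\qquad\Big|\int f_j-1\Big|<\delta .
\end{equation}
Then every solution of \eqref{eq:amp} with $\|z_0\|<\delta$, of any type, satisfies $\|z(t)\|\ge e^t$ for all large $t$.
\end{lemma}
\begin{proof}
The Lipschitz map $H(z)=Pz-h(z)$ vanishes on $\Omega$, and \eqref{eq:amp} reads
\[
\Hf z=Bz-H(z)+f .
\]
Put $G=t^{\mu-1}E_{\mu,\mu}(Bt^\mu)$ and $G_\nu=\Gamma(\lambda)I^{\lambda-\mu}G=\Gamma(\lambda)t^{\lambda-1}E_{\mu,\lambda}(Bt^\mu)$. The exponential asymptotics of the Mittag-Leffler function \cite[Theorem 1.3]{Podlubny} give
\begin{equation}\label{eq:G}
e^{-t}G(t)=\mu^{-1}\diag\big((1+\ii)^{1-\mu}e^{\ii t},1,0\big)+o(1),\qquad t\to\infty .
\end{equation}
Thus $e^{-t}G$ is bounded and uniformly continuous on $[1,\infty)$. Moreover $\|G\|\le C(t^{\mu-1}+e^t)$, so that $\|G_\nu(t)\|\le Ce^t$ for $t\ge1$, uniformly in $\nu$.

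\step{1} One growing solution. Let $\phi\ge0$ be continuous, nonzero and supported in $[1,2]$. The numbers $\int e^{-s}\phi\,ds$ and $\int e^{-(1+\ii)s}\phi\,ds$ are nonzero, the second because $\sin s>0$ on $[1,2]$. By \eqref{eq:G}, there is a vector $a$ such that $z_*=G*(\phi a)$ satisfies $e^{-t}z_*(t)-(e^{\ii t},1,0)\to0$.

Choose $\rho>0$ so that the closed $2\rho$-neighbourhood of the circle $K=\{(e^{\ii\theta},1,0)\}$ lies in $\Omega$. Choose $T>2$ so that $\dist(e^{-t}z_*(t),K)\le\rho$ for $t\ge T$. Since $e^t\Omega\subset\Omega$, the continuous function $f_*=\phi a+H(z_*)$ is supported in $[1,T]$. For every type, $z_*$ is the solution of \eqref{eq:amp} with input $f_*$ and datum $0$.

\step{2} Robustness. Let $f^n$ be continuous inputs supported in $[0,T]$ and bounded in $L^1$, which converge to $f_*$ weakly, that is, against continuous test functions. Let $z^n$ be the corresponding solutions, with arbitrary types $\nu_n$ and with data $z_0^n\to0$. We claim that, for large $n$, $\|z^n(t)\|\ge e^t$ on $[T+1,\infty)$.

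Weak convergence of a bounded sequence is uniform on compact sets of test functions. The kernel $k$ is continuous on $(0,\infty)$ and is an $L^1$-limit of continuous kernels with compact support in $(0,\infty)$. Therefore
\[
\Delta_n=\|z_0^nM_{\nu_n}+k*(f^n-f_*)\|
\]
tends to zero in $L^1(0,T+2)$ and uniformly on $[T+\frac12,T+2]$. By \eqref{eq:voc} and \eqref{eq:gronwall}, $\|z^n-z_*\|\le\Delta_n+CI^\mu\Delta_n$ on $(0,T+2]$. Hence $z^n\to z_*$ in $L^1(0,T+2)$ and uniformly on $[T+1,T+2]$. For large $n$ it follows that $e^{-t}z^n(t)\in\Omega$, and so $H(z^n)=0$, on $[T+1,T+2]$. Define
\[
\tilde f^n=f^n-H(z^n)\mathbf 1_{(0,T+1)},\qquad\tilde z^n=G_{\nu_n}z_0^n+G*\tilde f^n .
\]
Then $\tilde z^n=z^n$ on $(0,T+2]$ by \eqref{eq:voc}. The functions $\tilde f^n$ are bounded in $L^1(0,T+1)$ and converge weakly to $\phi a$. The functions $s\mapsto e^{-t}G(t-s)$, $t\ge T+2$, are bounded and equicontinuous on $[0,T+1]$. By the Arzel\`a-Ascoli theorem,
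\[
\sup_{t\ge T+2}e^{-t}\|\tilde z^n(t)-z_*(t)\|\to0 .
\]
So for large $n$ we have $e^{-t}\tilde z^n(t)\in\Omega$ for all $t\ge T+1$. Then $\tilde f^n=f^n-H(\tilde z^n)$ on $(0,\infty)$, which means that $\tilde z^n$ solves \eqref{eq:amp}. By uniqueness $\tilde z^n=z^n$, and the claim follows.

\step{3} Pulses. Write $f_*=\sum_{l=1}^4c_l(t)b_l$ and divide $[0,T]$ into $n$ equal intervals. In each interval $\mathcal I$ choose four interior points, and attach to them the vectors $(\int_{\mathcal I}c_l)b_l$, $l=1,\dots,4$. This defines $\tau_j$ and $a_j$ for $j\le J=4n$. Take $\delta<1/n$ so small that each $[\tau_j-\delta,\tau_j+\delta]$ lies in the interior of its interval $\mathcal I$.

If these choices failed for every $n$, we could pick for each $n$ an input, a datum and a type that satisfy the hypotheses and violate the conclusion. By \eqref{eq:pulses}, these inputs are bounded in $L^1$ and converge weakly to $f_*$, while the data tend to zero. This contradicts Step 2.
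\end{proof}

\subsection{A system that recognizes the type}
Let $Y=(y,v)\in\R\times\R^3$. For $\varphi\in C_c^\infty((0,\infty);\R^3)$, extended by zero to $\R$, consider
\begin{equation}\label{eq:det}
\Hf y=-y,\qquad\Hf v=-v+\varphi(y).
\end{equation}
Its solutions are
\begin{equation}\label{eq:detsol}
y=y_0M_\nu,\qquad v=v_0M_\nu+k*\varphi(y).
\end{equation}

\begin{lemma}\label{lem:detect}
Let $F\subset[0,1]$ be closed, let $\kappa\in[0,1]\setminus F$, and let $0<\tau_1<\dots<\tau_J$ with $J\ge2$. There is $\varphi\in C_c^\infty((0,\infty);\R^3)$ with the following property. If $Y_*$ is the solution of \eqref{eq:det} of type $\kappa$ with datum $(1,0)$, then the points $Y_*(\tau_j)$ have open neighbourhoods $O_j$ such that every solution of \eqref{eq:det} of a type in $F$ meets at most one $O_j$. Every nonzero multiple of $\varphi$ has the same property.
\end{lemma}
\begin{proof}
The last assertion follows by rescaling $v$. Put $q_j=M_\kappa(\tau_j)$, so that $q_1>\dots>q_J>0$. Let $\mathcal X$ be the Fr\'echet space of smooth real functions supported in $[q_J,q_1]$.

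\step{1} A family of functionals. For $q>0$, $\nu\in[0,1]$ and $0<s<\infty$ define
\[
\Lambda(q,\nu,s)\varphi=\frac1q\int_0^sk(\sigma)\,\varphi\Big(q\,\frac{M_\nu(s-\sigma)}{M_\nu(s)}\Big)d\sigma .
\]
Put also $\Lambda(q,\nu,0)\varphi=0$ and $\Lambda(q,\nu,\infty)\varphi=\varphi(q)/q$. These functionals act on $\mathcal X$, and componentwise on $\mathcal X^3$. They are bounded by $q^{-1}\sup|\varphi|$. By \eqref{eq:detsol}, every solution with $y_0>0$ satisfies
\begin{equation}\label{eq:ratio}
\frac{v(s)}{y(s)}=\frac{v_0}{y_0}+\Lambda(y(s),\nu,s)\varphi .
\end{equation}
For fixed $\varphi$, the function $\Lambda(q,\nu,s)\varphi$ is continuous on $(0,\infty)\times[0,1]\times[0,\infty]$ by dominated convergence. At $s=\infty$ this uses the bound
\[
1\le M_\nu(s-\sigma)/M_\nu(s)\le(1-\sigma/s)^{-N}
\]
from Lemma \ref{lem:M}(3).

The same function is locally Lipschitz in $(\nu,s)\in[0,1]\times(0,\infty)$. To see this, write it as
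\[
\frac1q\int_0^1sk(s(1-\sigma))\,\varphi(qe^{A})\,d\sigma,\qquad A=\log\frac{M_\nu(s\sigma)}{M_\nu(s)} .
\]
Locally in $(\nu,s)$ we have $|\partial_sA|\le N/s$ and $|\partial_\nu A|\le C+|\log\sigma|$. The function $y\varphi'(y)$ is bounded, and the weight $sk(s(1-\sigma))$ and its $s$-derivative are $O((1-\sigma)^{\mu-1})$. So the derivatives of the integrand have an integrable majorant.

\step{2} Different types give different functionals. For $i<j$ put
\[
L_{ij}(\nu,s,s')=\Lambda(q_j,\nu,s')-\Lambda(q_i,\nu,s)-\Lambda(q_j,\kappa,\tau_j)+\Lambda(q_i,\kappa,\tau_i).
\]
We claim that $L_{ij}(\nu,s,s')\ne0$ on $\mathcal X$ whenever $\nu\ne\kappa$ and $s,s'\in[0,\infty]$. Suppose the contrary. The functionals $\Lambda(q_i,\cdot,\cdot)$ vanish on $C_c^\infty(q_j,q_i)$, so $\Lambda(q_j,\nu,s')=\Lambda(q_j,\kappa,\tau_j)$ on this space. The right side is not zero there, which forces $0<s'<\infty$.

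Now $q_j\Lambda(q_j,\nu,s')$ is the image of the measure $k(\sigma)d\sigma$ under the strictly increasing map $\sigma\mapsto q_jM_\nu(s'-\sigma)/M_\nu(s')$. For $q$ slightly larger than $q_j$, it gives the interval $(q_j,q)$ the mass $\int_0^{\sigma(q)}k$, where $\sigma(q)$ is the inverse map. Since $k>0$, the measure determines $\sigma(q)$. Therefore
\[
\frac{M_\nu(s'-\sigma)}{M_\nu(s')}=\frac{M_\kappa(\tau_j-\sigma)}{M_\kappa(\tau_j)}
\]
for small $\sigma>0$, and by analyticity for all $\sigma<0$. Letting $\sigma\to-\infty$ gives $\beta(\nu)=\beta(\kappa)$, contrary to Lemma \ref{lem:M}(1).

\step{3} Choice of $\varphi$. Let $\mathcal A_{ij}$ consist of the triples $(\nu,s,s')\in F\times[0,\infty]^2$ for which
\[
s=0,\qquad\text{or}\quad s=s'=\infty,\qquad\text{or}\quad0<s<s'<\infty\ \text{ and }\ \frac{M_\nu(s')}{M_\nu(s)}=\frac{q_j}{q_i}.
\]
In the third case $s'$ is a $C^1$ function of $(\nu,s)$, since $M_\nu'<0$. When $s,s'\in\{0,\infty\}$, the functional $L_{ij}$ does not depend on $\nu$. By Step 1, the functionals $L_{ij}$ indexed by $\mathcal A_{ij}$ thus form countably many families $\{L_\alpha:\alpha\in K\}$, where $K\subset\R^2$ is compact and $\alpha\mapsto L_\alpha\varphi$ is Lipschitz for each $\varphi$. By Step 2 and a finite subdivision, we may assume that for each family some $\varphi_0\in\mathcal X$ satisfies $L_\alpha\varphi_0\ne0$ on $K$.

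For one such family, consider the set of $\varphi\in\mathcal X^3$ with $L_\alpha\varphi\ne0$ for all $\alpha\in K$. It is open by compactness. It is also dense. Indeed, for $c\in\R^3$ we have $L_\alpha(\varphi-c\varphi_0)=0$ only if $c=L_\alpha\varphi/L_\alpha\varphi_0$. These values of $c$ form a Lipschitz image of a planar set, which has measure zero in $\R^3$. Baire's theorem now gives $\varphi\in\mathcal X^3$ with
\begin{equation}\label{eq:generic}
L_{ij}(\nu,s,s')\varphi\ne0\qquad\text{for all }i<j\text{ and }(\nu,s,s')\in\mathcal A_{ij}.
\end{equation}

\step{4} The neighbourhoods. Suppose that they do not exist. Then for some $i<j$ there are solutions $Y_n$ of types $\nu_n\in F$, and times $s_n,s_n'$, such that $Y_n(s_n)\to Y_*(\tau_i)$ and $Y_n(s_n')\to Y_*(\tau_j)$. For large $n$ the first component of $Y_n$ is positive and decreasing, so $s_n<s_n'$. Along a subsequence, $(\nu_n,s_n,s_n')\to(\nu,s,s')\in F\times[0,\infty]^2$.

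If $0<s<\infty$, then $M_{\nu_n}(s_n')\to M_\nu(s)q_j/q_i>0$. This excludes $s'=\infty$, since each $M_{\nu_n}$ is decreasing and $M_\nu(t)\to0$ as $t\to\infty$. In every case, therefore, $(\nu,s,s')\in\mathcal A_{ij}$. Subtracting \eqref{eq:ratio} at the two times removes the datum, and in the limit we obtain $L_{ij}(\nu,s,s')\varphi=0$. This contradicts \eqref{eq:generic}.
\end{proof}

\section{Stability analysis}
\begin{definition}
A function $V:\R^n\to[0,\infty)$ is \emph{admissible} if it is positively homogeneous of degree one and if, on $\R^n\setminus\{0\}$, it is positive and has a locally Lipschitz gradient. It is a \emph{Lyapunov function for the type $\nu$ with rate $\gamma>0$} if every solution of \eqref{eq:ivp} of that type satisfies
\begin{equation}\label{eq:lyap}
\Hf V(x(t))\le-\gamma V(x(t)),\qquad t>0 .
\end{equation}
\end{definition}
An admissible $V$ is Lipschitz and satisfies $\alpha_1\|x\|\le V(x)\le\alpha_2\|x\|$ with constants $\alpha_1,\alpha_2>0$. By \eqref{eq:HU}, \eqref{eq:voc} and the positivity of the kernel, \eqref{eq:lyap} implies the global generalized Mittag-Leffler estimate
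\begin{equation}\label{eq:ML}
V(x(t))\le V(x_0)M_{\nu,\gamma}(t),\qquad t>0 .
\end{equation}

\begin{remark}
These are the inequalities assumed in \cite[Lemma 4.1]{RSZ}, with exponents $a=b=1$. They hold for every initial time, as the system is autonomous. Unlike \cite{RSZ}, we do not ask for differentiability at the origin, which degree one excludes. The degree is dictated by the initial condition. If $\nu<1$, $x_0\neq0$ and $V$ has degree $a$, then $V(x(t))\sim V(x_0)t^{a(\lambda-1)}$ as $t\to0$. The initial value of $I^{1-\lambda}V(x)$, on which the estimate rests, is then finite and nonzero only for $a=1$.
\end{remark}

For $\xi'\ne0$ put $\mathcal R(\xi,\xi')=V(\xi)-\nabla V(\xi')\cdot\xi$. By Euler's identity, this is the first order Taylor remainder of $V$ at $\xi'$. If $x(t)\ne0$, we apply \eqref{eq:HU} and \eqref{eq:marchaud} with $U=\mathcal R(\cdot,x(t))$ and obtain
\begin{equation}\label{eq:chain}
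\begin{split}
\Hf V(x(t))={}&\nabla V(x(t))\cdot g(x(t))-\omega_\nu(t)\mathcal R(x_0,x(t))\\
&-c_\mu\int_0^t\frac{\mathcal R(x(s),x(t))}{(t-s)^{1+\mu}}\,ds .
\end{split}
\end{equation}
This is the Hilfer form of the identity used in \cite{TT,VZ}. The next proposition records two situations in which \eqref{eq:lyap} does pass from some types to others.

\begin{proposition}\label{prop:closed}
Let $V$ be admissible and $\gamma>0$. Let $\mathcal S(g,V,\gamma)$ be the set of types for which $V$ is a Lyapunov function with rate $\gamma$.
\begin{enumerate}[\rm(1)]
\item The set $\mathcal S(g,V,\gamma)$ is closed.
\item If $V$ is convex and $1\in\mathcal S(g,V,\gamma)$, then $\mathcal S(g,V,\gamma)=[0,1]$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Let $\nu_j\to\nu$ with $\nu_j\in\mathcal S(g,V,\gamma)$, and let $x_j$ and $x$ be the solutions of these types with a common datum $x_0$. By \eqref{eq:gronwall}, $x_j\to x$ in $L^1(0,T)$ for every $T$. Also $\omega_{\nu_j}\to\omega_\nu$ locally uniformly on $(0,\infty)$. The inequality $\RL V(x_j)-V(x_0)\omega_{\nu_j}\le-\gamma V(x_j)$ thus passes to the limit in distributions on $(0,\infty)$. By continuity, the limit inequality holds pointwise.

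(2) A solution of type $1$ satisfies $x(t)=x_0+g(x_0)t^\mu/\Gamma(1+\mu)+o(t^\mu)$. Letting $t\to0$ in \eqref{eq:ML} gives $\nabla V\cdot g\le-\gamma V$ away from the origin. Since $\mathcal R\ge0$, \eqref{eq:chain} yields \eqref{eq:lyap} for every type at times when $x(t)\ne0$. When $x(t)=0$, it follows directly from \eqref{eq:HU} and \eqref{eq:marchaud}.
\end{proof}

The Lyapunov function in our example must therefore be nonconvex, and the remainder in \eqref{eq:chain} has no sign. The following lemma shows that the remainder is harmless along solutions that stay close to a ray.

\begin{lemma}\label{lem:ray}
For every admissible $V$ there is $\eta_0=\eta_0(\mu,V)>0$ with the following property. Let $g(x)=-x+\tilde g(x)$, where
\begin{equation}\label{eq:pert}
\|\tilde g(x)\|\le4\|x\|,\qquad\nabla V(x)\cdot\tilde g(x)\le\tfrac14V(x)\qquad(x\ne0).
\end{equation}
If a solution of \eqref{eq:ivp}, of any type $\nu$, satisfies $\|x-x_0M_\nu\|\le\eta_0\|x_0\|M_\nu$ on $(0,\infty)$, then it satisfies \eqref{eq:lyap} with $\gamma=1/2$.
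\end{lemma}
\begin{proof}
Let $x_0\ne0$ and $\eta_0\le1/2$, and write $M=M_\nu$. The constants $C$ below depend only on $\mu$ and $V$. Put $q=k*\tilde g(x)/\|x_0\|$ and $a=q/M$, so that $x=(x_0+\|x_0\|a)M$. Since $\|\tilde g(x)\|\le8\|x_0\|M$, Lemma \ref{lem:M}(2) gives
\begin{equation}\label{eq:a1}
\|a(t)\|\le\min(\eta_0,Ct^\mu).
\end{equation}

\step{1} A uniform H\"older estimate. Let $0<s<t$ and $K=k*M$. As $k$ decreases,
\[
\|q(t)-q(s)\|\le8\Big(2\int_s^tk(t-\tau)M(\tau)\,d\tau+K(s)-K(t)\Big).
\]
The integral is at most $C(t-s)^\mu M(s)$. The formula $K(t)=t\int_0^1k(t(1-\sigma))M(t\sigma)\,d\sigma$ and Lemma \ref{lem:M}(3) show that $t^{2N}K$ is nondecreasing. Hence
\[
K(s)-K(t)\le2N\frac{t-s}tK(s)\le2NC_0\frac{t-s}t\,s^\mu M(s)\le C(t-s)^\mu M(s).
\]
In the same way $M(s)-M(t)\le N\frac{t-s}tM(s)$. We insert these bounds and \eqref{eq:a1} in
\[
a(t)-a(s)=\frac{q(t)-q(s)}{M(s)}+a(t)\,\frac{M(s)-M(t)}{M(s)} .
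\]
Together with $\|a\|\le\eta_0$, this gives
\begin{equation}\label{eq:a2}
\|a(t)-a(s)\|\le C\min\big(\eta_0,(t-s)^\mu\big).
\end{equation}

\step{2} The remainder. The vectors $x/(\|x_0\|M)$ lie in the ball of radius $1/2$ about the unit vector $x_0/\|x_0\|$, where $\nabla V$ has Lipschitz constant at most $C$. By homogeneity,
\begin{align*}
|\mathcal R(x_0,x(t))|&\le C\|x_0\|\,\|a(t)\|^2,\\
|\mathcal R(x(s),x(t))|&\le C\|x_0\|M(s)\|a(t)-a(s)\|^2 .
\end{align*}
By \eqref{eq:marchaud} and \eqref{eq:DM},
\[
\omega_\nu(t)+c_\mu\int_0^t\frac{M(s)-M(t)}{(t-s)^{1+\mu}}\,ds=\Big(1+\frac{t^{-\mu}}{\Gamma(1-\mu)}\Big)M(t),
\]
and both terms on the left are nonnegative. Split $M(s)$ as $(M(s)-M(t))+M(t)$, and use \eqref{eq:a1} for the first part and \eqref{eq:a2} for the second. The last two terms of \eqref{eq:chain} are then bounded in absolute value by
\[
C\|x_0\|M(t)\Big(\min(\eta_0,t^\mu)^2(1+t^{-\mu})+\int_0^\infty\frac{\min(\eta_0,\sigma^\mu)^2}{\sigma^{1+\mu}}\,d\sigma\Big).
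\]
The expression in parentheses is at most $2\eta_0+2\eta_0/\mu$, and $\|x_0\|M(t)\le CV(x(t))$. Since $\nabla V\cdot g\le-\frac34V$, we conclude that
\[
\Hf V(x)\le\big(-\tfrac34+C\eta_0\big)V(x).
\]
It remains to take $\eta_0$ small.
\end{proof}

\section{Mittag-Leffler stability of the Hilfer system on a prescribed set of types}
Write the points of $\R^8$ as $x=(y,v,z)$, with $y\in\R$, $v\in\R^3$ and $z=(u,w,r)\in\R^4$. Define
\begin{equation}\label{eq:V}
V(x)=\big(y^2+\|v\|^2+W(z)^2\big)^{1/2},\qquad W(z)=\|z\|\exp\Big(-\frac4d\,\frac{|u|^2-w^2}{\|z\|^2}\Big),
\end{equation}
with $W(0)=0$. The function $W^2$ is homogeneous of degree two and smooth for $z\ne0$, so its gradient is Lipschitz. Hence $V$ is admissible. It depends only on $\mu$.

At a point of $\Sigma\setminus\{0\}$, the derivative of $(|u|^2-w^2)/\|z\|^2$ in the direction $Pz$ equals $d$, and that of $\log\|z\|$ is at most $3$. Thus $\nabla\log W\cdot Pz\le-1$ there. By continuity and homogeneity, for all small $\varepsilon$,
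\begin{equation}\label{eq:WP}
\nabla W(z)\cdot Pz\le0,\qquad z\in\Sigma_\varepsilon .
\end{equation}

\begin{theorem}\label{thm:main}
Let $0<\mu<1$ and let $F\subset[0,1]$ be closed. There is a globally Lipschitz field $g:\R^8\to\R^8$ with $g(0)=0$ for which the following statements hold.
\begin{enumerate}[\rm(1)]
\item For every $\nu\in F$, the function \eqref{eq:V} is a Lyapunov function with rate $1/2$. In particular, every solution of \eqref{eq:ivp} of such a type satisfies
\[
V(x(t))\le V(x_0)\,\Gamma(\lambda)\,t^{\lambda-1}E_{\mu,\lambda}(-t^\mu/2),\qquad t>0 .
\]
\item For every $\nu\in[0,1]\setminus F$, there is a nonempty open set $\mathcal U_\nu\subset\R^8$ such that the solutions of type $\nu$ with $x_0\in\mathcal U_\nu$ satisfy
\[
\liminf_{t\to\infty}e^{-t}\|x(t)\|>0 .
\]
\end{enumerate}
In addition, either one of the following properties can be arranged.
\begin{enumerate}[\rm(a)]
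\item The origin lies in the closure of $\mathcal U_\nu$ for every $\nu\notin F$.
\item The field $g$ is $C^\infty$, and $g(x)=-x$ near the origin.
\end{enumerate}
\end{theorem}
\begin{proof}
If $F=[0,1]$, take $g(x)=-x$. Assume from now on that $F\ne[0,1]$.

\step{1} Constants. Let $\eta_0$ be given by Lemma \ref{lem:ray}. Fix $\varepsilon$ so small that \eqref{eq:WP} holds and Lemma \ref{lem:tolerate} applies with $\eta=\eta_0/2$. Take $h=h_0$ in case (a) and $h=h_1$ in case (b). Let $\delta$, $\tau_j$ and $a_j$ be given by Lemma \ref{lem:grow}. Finally, fix $\eta_1\in(0,1/2]$ with
\begin{equation}\label{eq:eta1}
2C_0\eta_1\le\eta_0/2,\qquad2\eta_1\|x\|\,\|\nabla V(x)\|\le V(x)/4\quad(x\ne0).
\end{equation}

\step{2} A block for one type. Fix $\kappa\notin F$ and take $\varphi$ from Lemma \ref{lem:detect}. Let $\vartheta:\R^3\to[0,1]$ be smooth, with $\vartheta(\xi)=1$ for $\|\xi\|\le1/2$ and $\vartheta(\xi)=0$ for $\|\xi\|\ge3/4$. The map $\Psi^\kappa(y,v)=\varphi(y)\vartheta(v/y)$, extended by zero to $y\le0$, is smooth and has compact support in the cone $\mathcal C=\{\|v\|<y\}$. We replace $\varphi$ by a small multiple so that
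\[
\Lip\Psi^\kappa\le\eta_1/3,\qquad\|\varphi(y)\|\le|y|/(8C_0).
\]
Consider the system
\begin{equation}\label{eq:block}
\Hf y=-y,\qquad\Hf v=-v+\Psi^\kappa(y,v).
\end{equation}
By Lemma \ref{lem:M}(2), its solutions with $y_0>0$ satisfy
\[
\|v(t)/y(t)-v_0/y_0\|\le1/8,\qquad t>0 .
\]
If $\|v_0\|\ge3y_0/4$, the solution is $M_\nu(t)(y_0,v_0)$, by uniqueness. These two facts show that a solution with datum in $\mathcal C$ stays in $\mathcal C$. Moreover, a solution that meets $\mathcal C'=\{\|v\|<y/4\}$ lies in $\{\|v\|\le y/2\}$ at all times, and therefore solves \eqref{eq:det}. This applies to all data near $(1,0)$. In particular, the solution $Y_*$ of Lemma \ref{lem:detect} solves \eqref{eq:block} and lies in $\mathcal C'$.

Shrink the neighbourhoods $O_j$ of that lemma so that
\[
O_j\subset\mathcal C'\cap\{M_\kappa(\tau_j+\delta/2)<y<M_\kappa(\tau_j-\delta/2)\}.
\]
Choose $0\le\sigma_j\in C_c^\infty(O_j)$ with $\int_0^\infty\sigma_j(Y_*(t))\,dt=1$, and put $\Phi^\kappa=\sum_j\sigma_ja_j$. The solutions $Y$ of \eqref{eq:block} then have two properties.
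\begin{enumerate}[\rm(i)]
\item If the type of $Y$ belongs to $F$, then $\Phi^\kappa(Y(t))$ stays on one of the lines $\R b_l$.
\item If the type of $Y$ lies in a certain neighbourhood $\mathcal N_\kappa$ of $\kappa$, open in $[0,1]$, and its datum is close to $(1,0)$, then the functions $f_j=\sigma_j(Y)$ satisfy \eqref{eq:pulses}.
\end{enumerate}
For (i), a solution that meets some $O_j$ solves \eqref{eq:det}, so it meets no other. For (ii), formula \eqref{eq:detsol} shows that $Y(t)$ depends continuously on the type and the datum. This gives the condition on $\int f_j$. It also gives $y(\tau_j-\delta)>M_\kappa(\tau_j-\delta/2)$ and $y(\tau_j+\delta)<M_\kappa(\tau_j+\delta/2)$. As $y$ decreases, the condition on the support follows.

\step{3} Assembly of the blocks. Countably many of the sets $\mathcal N_\kappa$ cover $[0,1]\setminus F$. Repeating each of them infinitely often, we obtain a sequence $\kappa_m$ such that every $\nu\notin F$ lies in $\mathcal N_{\kappa_m}$ for infinitely many $m$. Choose pairwise disjoint open balls in the unit ball of $\R^3$, with centres $o_m$ and radii $\rho_m$. For numbers $R_m,\theta_m>0$ put
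\begin{gather*}
S_m(y,v)=R_m(y,\;y\,o_m+\rho_mv),\\
\Psi_m=R_m\rho_m\,\Psi^{\kappa_m}\circ S_m^{-1},\qquad\Phi_m=\theta_m\,\Phi^{\kappa_m}\circ S_m^{-1}.
\end{gather*}
The cones $S_m\mathcal C$ are pairwise disjoint, and $S_m\mathcal C$ contains the supports of $\Psi_m$ and $\Phi_m$. Since $\|S_m^{-1}\|\le3/(R_m\rho_m)$, we have $\Lip\Psi_m\le\eta_1$.

In case (a), take $R_m=1/m$ and then $\theta_m$ so small that $\Lip\Phi_m\le\eta_1$. In case (b), take $\theta_m=1$ and then $R_m$ so large that $\Lip\Phi_m\le\eta_1$ and both supports lie in $\{y\ge m\}$. Define
\begin{equation}\label{eq:g}
g(y,v,z)=\Big(-y,\ \ -v+\sum_m\Psi_m(y,v),\ \ -z+h(z)+\sum_m\Phi_m(y,v)\Big).
\end{equation}
At each point at most one term of each sum is nonzero, and all terms vanish for $y=0$. So each sum has Lipschitz constant at most $2\eta_1$ and norm at most $\eta_1|y|$. Hence $g$ is globally Lipschitz, and \eqref{eq:pert} follows from \eqref{eq:WP} and \eqref{eq:eta1}. In case (b) the sums are locally finite and vanish for $y<1$, which proves property (b).

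The equations for $Y=(y,v)$ do not involve $z$. If $Y_0\in S_m\mathcal C$, then by uniqueness and the invariance of $\mathcal C$, the function $S_m^{-1}Y$ solves \eqref{eq:block} with $\kappa=\kappa_m$, and $Y$ stays in $S_m\mathcal C$. If $Y_0$ lies in none of these cones, then $Y=Y_0M_\nu$ and both sums vanish along $Y$.

\step{4} The types in $F$. Let $\nu\in F$ and let $x_0$ be arbitrary. By Step 3 and (i), the component $z$ solves \eqref{eq:amp} with a bounded continuous input that stays on one line $\R b_l$. By Lemma \ref{lem:reg}, $z$ is locally Lipschitz on $(0,\infty)$. Lemmas \ref{lem:tolerate} and \ref{lem:M}(2) now give
\[
\|x-x_0M_\nu\|\le k*\|h(z)\|+2\eta_1|y_0|\,k*M_\nu\le\Big(\frac{\eta_0}2+2C_0\eta_1\Big)\|x_0\|M_\nu\le\eta_0\|x_0\|M_\nu .
\]
Statement (1) follows from Lemma \ref{lem:ray} and \eqref{eq:ML}.

\step{5} The other types. Let $\nu\notin F$, and take any $m$ with $\nu\in\mathcal N_{\kappa_m}$. Let $x_0$ be close to the point $x^m=(S_m(1,0),0)$. The function $z/\theta_m$ solves \eqref{eq:amp} with input $\Phi^{\kappa_m}(S_m^{-1}Y)$, because $h$ is homogeneous in case (a) and $\theta_m=1$ in case (b). By (ii) and Lemma \ref{lem:grow}, we have $\|z(t)\|\ge\theta_me^t$ for large $t$ whenever $x_0$ lies in a suitable open neighbourhood of $x^m$. Let $\mathcal U_\nu$ be the union of these neighbourhoods. This proves (2). In case (a), $\|x^m\|\le\sqrt2/m$ and infinitely many $m$ are available, so the origin lies in the closure of $\mathcal U_\nu$.
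\end{proof}

Together with Proposition \ref{prop:closed}(1), the theorem gives a complete description of the sets $\mathcal S(g,V,\gamma)$.

\begin{corollary}
Let $0<\mu<1$. A set $F\subset[0,1]$ equals $\mathcal S(g,V,\gamma)$ for some dimension $n$, some globally Lipschitz $g$ with $g(0)=0$, some admissible $V$ and some $\gamma>0$ if and only if $F$ is closed. One can always take $n=8$, $\gamma=1/2$ and the function \eqref{eq:V}.
\end{corollary}

\begin{example}
For $F=\{0,1\}$, the Riemann-Liouville and Caputo systems are globally Mittag-Leffler stable with a common Lyapunov function, while every intermediate type has exponentially growing solutions. For $F=\{1/2\}$, both classical systems are unstable and exactly one Hilfer system is stable, so stability can be lost under an arbitrarily small change of the type. If $F$ is the middle-thirds Cantor set, there are uncountably many stable types, and the unstable ones are dense and have full measure.
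\end{example}

\section{Mittag-Leffler stability of the Hilfer system with impulses}
In this section $F$, $g$ and $V$ are those of Theorem \ref{thm:main}. As in \cite{RSZ}, the lower limit of the derivative changes at each impulse.

\subsection{Non-instantaneous impulses}
Let $t_0<p_0<t_1<p_1<\cdots$ tend to infinity. For $i=0,1,\ldots$ consider
\begin{equation}\label{eq:imp}
\begin{cases}
{}_{t_i}D_t^{\mu,\nu}x(t)=g(x(t)),&t\in(t_i,p_i],\\
x(t)=\zeta_i(t,x(p_i-0)),&t\in(p_i,t_{i+1}],\\
\lim\limits_{t\to t_i+}(t-t_i)^{1-\lambda}x(t)=x_i,
\end{cases}
\end{equation}
where $x_0$ is given and $x_{i+1}=\zeta_i(t_{i+1},x(p_i-0))$.

\begin{condition}\label{cond:imp}
The impulse maps satisfy $V(\zeta_i(t,x))\le V(x)$ for all $i$, $t$ and $x$.
\end{condition}
This follows from the hypothesis $V(\zeta_i(t,x))\le\alpha_4\|x\|$, $\alpha_4\le\alpha_1$, of \cite[Theorem 5.1]{RSZ}. Both hold if $\|\zeta_i(t,x)\|\le\alpha\|x\|$ with $\alpha\le\alpha_1/\alpha_2$. Put
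\[
\Pi_i(\gamma)=\prod_{l=0}^{i-1}M_{\nu,\gamma}(p_l-t_l),\qquad\Pi_0(\gamma)=1 .
\]
This is the product that appears in \cite{RSZ}, with each factor normalized so that it is exact for the field $-\gamma x$.

\begin{theorem}\label{thm:noninst}
\begin{enumerate}[\rm(1)]
\item Let $\nu\in F$ and let Condition \ref{cond:imp} hold. For all impulse times and all $x_0$,
\[
V(x(t))\le\begin{cases}
V(x_0)\,\Pi_i(\tfrac12)\,M_{\nu,1/2}(t-t_i),&t\in(t_i,p_i],\\[2pt]
V(x_0)\,\Pi_{i+1}(\tfrac12),&t\in(p_i,t_{i+1}].
\end{cases}
\]
\item Let $\nu\notin F$ and $\alpha>0$. There are $T_0\ge1$, $c>0$ and a map $\zeta$ with $\zeta(0)=0$ and $\Lip\zeta\le\alpha$ for which the following holds. If $p_i-t_i\ge T_0$ and $\zeta_i(t,\cdot)=\zeta$ for all $i$, then \eqref{eq:imp} has a solution with
\[
\|x(p_i-0)\|\ge c\,e^{p_i-t_i},\qquad i=0,1,\ldots .
\]
This solution obeys no bound $\|x(p_i-0)\|\le C\,\Pi_{i+1}(\gamma)^b$ with positive constants $C$, $\gamma$ and $b$.
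\end{enumerate}
\end{theorem}
\begin{proof}
(1) The field is autonomous, so Theorem \ref{thm:main}(1) gives
\[
V(x(t))\le V(x_i)M_{\nu,1/2}(t-t_i),\qquad t\in(t_i,p_i].
\]
By Condition \ref{cond:imp}, the number $V(x(p_i-0))$ bounds $V(x_{i+1})$, and it bounds $V(x(t))$ on $(p_i,t_{i+1}]$. The estimate follows by induction on $i$.

(2) Fix $x_*\in\mathcal U_\nu$ and let $X$ be the solution of \eqref{eq:ivp} with this datum. Choose $c$ and $T_0\ge1$ so that $\|X(t)\|\ge ce^t\ge\|x_*\|/\alpha$ for $t\ge T_0$. Put
\[
\zeta(x)=\min\big(1,\alpha\|x\|/\|x_*\|\big)\,x_* .
\]
If $x_i=x_*$, then $x(p_i-0)=X(p_i-t_i)$, and so $x_{i+1}=x_*$. The solution with $x_0=x_*$ therefore has the stated lower bound. On the other hand, $\Pi_i(\gamma)\le M_{\nu,\gamma}(1)^i\to0$ for every $\gamma>0$.
\end{proof}

\subsection{Instantaneous impulses}
This is the case $p_i=t_{i+1}$ of \eqref{eq:imp}. The second equation is absent, and the data are linked by $x_{i+1}=\zeta_i(t_{i+1},x(t_{i+1}-0))$.

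\begin{theorem}
Both statements of Theorem \ref{thm:noninst} hold for instantaneous impulses. Moreover, for each $\nu\notin F$ there is $C>0$ such that, for every sufficiently large $T$, some linear impulse map of norm at most $Ce^{-T}$, applied at the times $t_i=iT$, produces a nonzero $T$-periodic solution.
\end{theorem}
\begin{proof}
The preceding proof does not use the inequality $p_i<t_{i+1}$. With its notation and $T\ge T_0$, the linear map
\[
x\mapsto\frac{x\cdot X(T)}{\|X(T)\|^2}\,x_*
\]
has norm at most $\|x_*\|c^{-1}e^{-T}$ and sends $X(T)$ to $x_*$. Hence the solution with datum $x_*$ repeats itself on every interval.
\end{proof}

\section{Concluding remarks}
The Lyapunov criterion for Hilfer systems has the same form for every type, but it cannot be strengthened to an interpolation theorem. For globally Lipschitz autonomous fields and admissible functions, a Lyapunov inequality with a fixed rate extends from a set of types to its closure. In dimension eight, all the remaining types can be exponentially unstable, and impulses that contract arbitrarily strongly need not restore stability. Additional structure, such as the convexity in Proposition \ref{prop:closed}(2), is therefore needed to transfer stability between types.

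Two questions remain open. The dimension eight comes from the construction and is not claimed to be minimal. Also, if the Lyapunov function or the constants are allowed to depend on the type, Proposition \ref{prop:closed}(1) no longer applies, and we do not know which non-closed sets can then occur as the set of stable types.

\end{document}
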